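\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\risk}{\mathsf{risk}}

\title{A Copula-Free Sequential Algorithm for Probabilistically Robust
Controller Tuning with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sequential algorithm that tunes a controller from black-box
simulations, and bounds the probability of returning a controller which then
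misses its performance threshold. The earlier guarantee of Chin et al.\ requires
the nominal and actual performances to have a copula within a known distance of
a Gaussian copula. Our bound holds for every system. To measure its cost, let
$n_\delta$ be the unknown sample size from which the nominally best of $n$ random
controllers fails with probability at most $\delta$. For $C\ge1$ and
$\delta<e^{-1/C}$, we prove that failure probability $\gamma$ can be guaranteed
with $Cn_\delta+O(1/\delta)$ expected simulations if and only if
$\gamma>C(e^{1/C}-1)\delta$. In particular, matching an oracle that knows
$n_\delta$ costs a factor $e-1$ in failure probability, and this constant is
sharp. The order $1/\delta$ of the additive term is also optimal, and the number
of sampled plants is only polylogarithmic in $n_\delta$. Methods that certify an
accuracy and a confidence separately, such as sequential probabilistic
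validation, are shown to have both a worse constant and a larger additive term.
\end{abstract}

\noindent\textit{Key words:} Randomised algorithms; Robust control; Ordinal
optimisation; Sequential validation; Sample complexity.

\section{Introduction}

When a plant is uncertain and closed-loop performance can only be simulated,
randomised algorithms (RA) offer a route to controller design with probabilistic
guarantees \cite{Tempo2013,Vidyasagar2001}. For convex problems, the scenario
approach bounds the expected violation probability in terms of the number of
decision variables \cite{Calafiore2005}. Without such structure, one may generate
candidates and validate each on freshly sampled plants. This is sequential
probabilistic validation (SPV) \cite{Oishi2007,Alamo2015}, and independent
validation remains the source of certificates in recent tuning methods
\cite{Kimiaei2026}. When the candidates are drawn at random, the task resembles
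finding a good arm of an infinite-armed bandit
\cite{Jamieson2016,Aziz2018,Gong2023}. The validation and bandit guarantees have
two levels: the returned design has a given accuracy with a given confidence.

Ordinal optimisation (OO) \cite{Ho1992} instead ranks random candidates by a
surrogate, such as performance on a nominal plant, and keeps the best. This is
known as the horse race. Its success probability is determined by the copula of
the surrogate and the actual performance \cite{Chin2021b}. The difficulty is that
the copula is unknown, and hence so is the number of candidates to draw.

Chin, Manzie, Shames, Ne\v{s}i\'c and Rowe \cite{Chin2021a} proposed learning this
number sequentially. Their main theorem \cite[Theorem 4]{Chin2021a} states that
the selected controller meets a performance threshold with probability at least
$1-\gamma$, for any $\gamma>\nu$. Here $\nu$ is a given bound on the deviation of
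the copula from a Gaussian one. The value of $\nu$ has to be assumed, and the
guarantee is lost if it is set too low. For any copula with a bounded density,
no admissible $\nu<1$ exists (Section~\ref{sec:examples}). No lower bound on the
cost of the problem is given there.

In this paper, we remove the copula model from the guarantee and determine the
price of doing so. Our benchmark is an oracle that knows the system and runs the
horse race with just enough candidates, $n_\delta$, to fail with probability at
most $\delta$. Put
\begin{equation}
h(C):=C\left(e^{1/C}-1\right),
\end{equation}
which decreases from $e-1\approx1.718$ to $1$ as $C$ ranges over $[1,\infty)$.
Whenever $\gamma>h(C)\delta$, our algorithm has failure probability at most
$\gamma$ on every system, and uses at most $Cn_\delta+K/\delta$ simulations on
average, where $K$ depends only on $C$ and $\gamma/\delta$. The conclusion of
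\cite[Theorem 4]{Chin2021a} follows for our algorithm as a special case. We prove
that neither $h(C)$ nor the order $1/\delta$ can be improved. We also prove that
no two-level method attains them: for small $\gamma$, such a method needs
essentially $e^{1/C}$ in place of $h(C)$, and an additive term of order
$\gamma^{-1}\log(1/\gamma)$.

The main new ingredient is a stopping rule that compares a hidden random
threshold with a moving level, which is reflected about each observation that
falls below it. Several other ingredients are borrowed. Log-uniform thresholds
are classical in online search \cite{ElYaniv2001}, slowly growing validation sets
come from SPV, and doubling is a standard way to adapt to an unknown fraction of
good candidates \cite{Jamieson2016}. Comparison with the best of $n$ samples is
also the theme of prophet inequalities, including versions with unknown
distributions \cite{Correa2019,Li2026} and with extra samples for cost
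minimisation \cite{Azar2026}. There the horizon is given and values are observed
exactly. Here the target value is given, the horizon is unknown, and values are
seen only through noisy tests.

Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:rule} develops
the stopping rule for an abstract sequence of observations.
Section~\ref{sec:algorithm} applies it to controller tuning in
Algorithm~\ref{alg:tuning}, and proves the main result,
Theorem~\ref{thm:main}. The matching lower bounds are in
Section~\ref{sec:lower}, and Section~\ref{sec:examples} compares our results with
\cite{Chin2021a} on two families of copulas.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $(t)_+=\max\{t,0\}$, and $\I_{\mathcal A}$ is the
indicator of an event $\mathcal A$. We abbreviate cumulative distribution
function to CDF, and write $\Phi$ for the standard Gaussian CDF.

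\subsection{Problem Setup}

A \emph{system} consists of a distribution $\mathcal P_\psi$ of plants, a
distribution $\mathcal P_\theta$ of candidate controllers, a performance function
$J(\psi,\theta)$, a comparison function $\overline J(\theta)$, and a threshold
$J^*$. Both functions are real-valued and measurable, and lower values are
better. The violation probability of a controller is
\[
V(\theta):=\Pr\nolimits_\psi\left(J(\psi,\theta)>J^*\right).
\]
Our only standing assumption describes how the system is accessed.

\begin{assumption}[Black-box access]
\label{as:access}
At each step, an algorithm (possibly randomised) does one of the following.
\begin{enumerate}[label=(\alph*),nosep]
\item It \emph{draws} a new independent $\theta\sim\mathcal P_\theta$, and
observes $\theta$ and $\overline J(\theta)$.
\item It \emph{tests} a previously drawn $\theta$, and observes only the value
$J(\psi,\theta)$ for a new independent $\psi\sim\mathcal P_\psi$.
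\item It stops, and returns a previously drawn controller $\theta^*$.
\end{enumerate}
\end{assumption}

Let $D$ and $S$ be the total numbers of draws and tests. Then $D+S$ is the number
of simulations, and it is infinite on a run that never stops. The algorithm of
\cite{Chin2021a} is of this form, with one draw and one test per sample. With
$\psi^\sharp\sim\mathcal P_\psi$ independent of the run, define
\[
\risk:=\Pr\left(\text{stop, and }J(\psi^\sharp,\theta^*)>J^*\right)
=\E\left[V(\theta^*)\I_{\{\text{stop}\}}\right].
\]
For an algorithm that stops almost surely, $\risk\le\gamma$ is the specification
of \cite[Problem 1]{Chin2021a}:
\begin{equation}
\Pr\left(J(\psi^\sharp,\theta^*)\le J^*\right)\ge1-\gamma.
\label{eq:spec}
\end{equation}

\subsection{Ordinal Optimisation}

The \emph{winner} of a list of controllers is the one with the least
$\overline J$, with ties resolved in favour of the earliest. Let $F_n$ be the CDF
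of $V$ at the winner of $n$ independent draws. The horse race with $n$ candidates
then fails with probability
\[
f_n:=\int_0^\infty\left(1-F_n(v)\right)dv.
\]

\begin{definition}[Oracle sample size]
For $\delta\in(0,1)$, let $n_\delta$ be the least positive integer such that
$f_n\le\delta$ for all $n\ge n_\delta$. If there is none, let $n_\delta=\infty$.
\end{definition}

This is the quantity that the stopping rule of \cite{Chin2021a} seeks to exceed,
under a Gaussian copula. We ask for a guarantee on every system, at a cost
comparable to $n_\delta$.

\begin{problem}
\label{prob:main}
Given $\gamma$, $\delta$ and $C$, find an algorithm and a constant $B<\infty$
such that, on every system,
\begin{gather}
\risk\le\gamma, \label{eq:safe}\\
\E[D+S]\le Cn_\delta+B. \label{eq:cheap}
\end{gather}
\end{problem}

The following is the only property of the horse race that we need.

\begin{lemma}[Splitting a horse race]
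\label{lem:split}
For positive integers $m,N$ and every $v$,
\[
\left(1-F_m(v)\right)^N\le1-F_{Nm}(v),
\qquad\text{and hence}\qquad F_{Nm}(v)\le NF_m(v).
\]
\end{lemma}
\begin{proof}
Split $Nm$ draws into $N$ consecutive blocks of size $m$. The overall winner also
wins its own block. So if all $N$ independent block winners have $V>v$, then so
does the overall winner. The second claim follows from Bernoulli's inequality.
\end{proof}

\subsection{Relation to Copula Modelling}
\label{sec:copula}

For later comparison, we recall the modelling conditions of \cite{Chin2021a}.
They concern the pair $(\overline J(\theta),J(\psi,\theta))$, for independent
$\theta\sim\mathcal P_\theta$ and $\psi\sim\mathcal P_\psi$.
\begin{enumerate}[label=(G\arabic*)]
\item The pair is continuously distributed, with Kendall correlation $\kappa>0$.
\item Let $(U,W)$ follow its copula, and let $(U,W')$ follow the Gaussian copula
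with correlation $\rho=\sin(\pi\kappa/2)$. For a known $\nu\in[0,1)$ and all
$u,t\in(0,1)$,
\[
\Pr(W'\le t\mid U=u)-\Pr(W\le t\mid U=u)\le\nu.
\]
\item The probability $\alpha:=\Pr(J(\psi,\theta)\le J^*)$ is positive.
\end{enumerate}
Let $f_n^{\mathcal N}$ and $n_\delta^{\mathcal N}$ denote $f_n$ and $n_\delta$
for the Gaussian copula with these values of $\alpha$ and $\rho$. Under
(G1)--(G3), \cite[Lemma 5 and Theorem 1(c)]{Chin2021a} give the fixed-sample
statements
\begin{equation}
f_n\le f_n^{\mathcal N}+\nu\quad\text{for all }n,
\qquad\lim_{n\to\infty}f_n^{\mathcal N}=0.
\label{eq:gauss}
\end{equation}
None of our theorems assumes (G1)--(G3).

\section{Reflected Stopping Rule}
\label{sec:rule}

In this section, $Y_1,Y_2,\dots$ are independent non-negative random variables,
not necessarily identically distributed. They will later be estimates of
violation probabilities. The aim is to stop early at an observation that is small
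on average.

Fix $0<b<z_0\le eb$, and write
\[
x(z):=\log(z/b),\qquad x_0:=x(z_0)\in(0,1].
\]

\begin{definition}[Reflected stopping rule]
For $z\in[b,z_0]$ and $y\ge0$, let
\begin{equation}
r(z,y):=\max\left\{b,\ \min\left\{z,\ y^2/z\right\}\right\}.
\label{eq:reflect}
\end{equation}
Let $\log T$ be uniform on $(\log b,\log z_0)$, independently of the $Y_k$.
Define
\[
z_k:=r(z_{k-1},Y_k),\qquad\tau:=\inf\{k\ge1:z_k<T\}.
\]
\end{definition}

An observation above the current level leaves the level unchanged. An observation
below it reflects the level about that observation on a logarithmic scale, down
to a floor of $b$. The rule may therefore accept an observation that exceeds $T$.
The next lemma shows that the accepted value is nevertheless at most
$\E[T]=(z_0-b)/x_0$ on average.

\begin{lemma}[Value at the stopping time]
\label{lem:value}
The rule has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
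\item $\Pr(\tau\ge k)=\E[x(z_{k-1})]/x_0$.
\item If $Y_k\le b$, then $\tau\le k$. If $\tau<\infty$, then $Y_\tau<z_0$.
\item $\E[Y_\tau\I_{\{\tau<\infty\}}]\le(z_0-b)/x_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The levels are non-increasing and independent of $T$, and $\tau\ge k$ exactly
when $T\le z_{k-1}$. This gives (a). If $Y_k\le b$, then $z_k=b<T$. If
$z_k<z_{k-1}$, which holds in particular for $k=\tau$, then \eqref{eq:reflect}
gives $Y_k\le\sqrt{z_{k-1}z_k}<z_0$. This gives (b).

For (c), condition on the whole sequence $(Y_k)$. The event $\tau=k$ then has
probability $\log(z_{k-1}/z_k)/x_0$, so the conditional expectation is at most
\[
\frac1{x_0}\sum_{k\ge1}\sqrt{z_{k-1}z_k}\,\log\frac{z_{k-1}}{z_k}
\le\frac1{x_0}\sum_{k\ge1}(z_{k-1}-z_k)\le\frac{z_0-b}{x_0},
\]
where the first inequality is $t\le\sinh t$ with $e^{2t}=z_{k-1}/z_k$.
\end{proof}

We bound the time to stop with a potential function. Let $\mu$ be a finite
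measure on $[0,\infty)$, and set
\begin{equation}
H(y):=\mu([0,y]),\qquad I(z):=\int_0^ze^{-H(v)}\,dv,\qquad
L(z):=\log\frac{z}{I(z)}.
\label{eq:HIL}
\end{equation}
One may think of $\mu$ as the intensity of the values in an oracle's sample, and
of $I(z)$ as the expected best of those values, truncated at $z$. If $I(z_0)<b$,
then $L(z)>x(z)\ge0$ on $[b,z_0]$, and we define the potential
\[
w(z):=\frac{x(z)}{L(z)},\qquad z\in[b,z_0].
\]

\begin{lemma}[Decrease of the potential]
\label{lem:potential}
Suppose that $I(z_0)<b$. Then $w$ is continuous and non-decreasing, $w(b)=0$, and
for all $z\in[b,z_0]$,
\begin{equation}
\int\left(w(z)-w(r(z,y))\right)\mu(dy)\ge x(z).
\label{eq:drift}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:potential}.
\end{proof}

\begin{theorem}[Weighted bound on the stopping time]
\label{thm:time}
Suppose that $I(z_0)<b$, and that $\lambda_1,\lambda_2,\ldots\ge0$ satisfy
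\begin{equation}
\Pr(Y_k\le y)\ge\lambda_kH(y)\qquad\text{for all }k\text{ and all }y\in[0,z_0).
\label{eq:dominate}
\end{equation}
Then
\[
\sum_{k\ge1}\lambda_k\Pr(\tau\ge k)\le\frac1{L(z_0)}.
\]
\end{theorem}
\begin{proof}
Fix $z\in[b,z_0]$, and let $g(y):=w(z)-w(r(z,y))$. This function is continuous
and non-increasing, and vanishes for $y\ge z$. For $t>0$, the set $\{g>t\}$ is
therefore an interval $[0,c)$ with $c\le z_0$, possibly empty. Applying
\eqref{eq:dominate} to these intervals and integrating over $t$ yields
\[
\E[g(Y_k)]\ge\lambda_k\int g\,d\mu\ge\lambda_kx(z),
\]
where the last step is Lemma~\ref{lem:potential}. Since $Y_k$ is independent of
$z_{k-1}$, Lemma~\ref{lem:value}(a) now gives
\[
\E[w(z_{k-1})-w(z_k)]\ge\lambda_k\E[x(z_{k-1})]=\lambda_kx_0\Pr(\tau\ge k).
\]
The left-hand sides sum to at most $w(z_0)=x_0/L(z_0)$.
\end{proof}

The measure $\mu$ appears only in the analysis. The rule itself does not depend
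on it, which is why it can adapt to an unknown $n_\delta$.

\section{Sequential Learning Algorithm}
\label{sec:algorithm}

\subsection{Controller Tuning Algorithm}

Fix $C\ge1$, $\delta\in(0,1)$ and $\gamma>h(C)\delta$. Define
\begin{equation}
\eta:=\min\left\{\frac1{100},\ \frac1{12}\left(\frac{\gamma}{h(C)\delta}-1\right)\right\},
\qquad b:=(1+10\eta)\delta,\qquad z_0:=e^{1/C}b,
\label{eq:params}
\end{equation}
so that $x_0=1/C$ and $z_0\le3\delta$. The numbers of draws and tests in round
$k$ are, respectively,
\begin{equation}
m_k:=2^{\lfloor(k-1)/R\rfloor}\left\lceil\frac1\delta\right\rceil,\qquad
M_k:=\left\lceil\frac{7\log(k^2/\eta)}{\eta^2\delta}\right\rceil,
\qquad\text{where }R:=\left\lceil\frac{\log(1/\eta)}{2\eta^2}\right\rceil.
\label{eq:sizes}
\end{equation}

\begin{algorithm}[ht]
\caption{Copula-free controller tuning}
\label{alg:tuning}
\begin{algorithmic}[1]
\Require $C\ge1$, $\delta\in(0,1)$, $\gamma>h(C)\delta$, threshold $J^*$
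\State Compute $\eta$, $b$, $z_0$ from \eqref{eq:params}, and sample $\log T$
uniformly from $(\log b,\log z_0)$
\For{$k=1,2,\dots$}
\State Draw $m_k$ new controllers, and let $\theta_k$ be their winner
\State Test $\theta_k$ on $M_k$ new plants, and let $Y_k$ be the fraction with
$J>J^*$
\State $z_k\gets r(z_{k-1},Y_k)$
\If{$z_k<T$} \Return $\theta^*\gets\theta_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, we generate $(\theta_k,Y_k)$ for all $k$, whether or not the
algorithm has stopped. These pairs are independent of each other and of $T$, and
the last round executed is the stopping time $\tau$ of Section~\ref{sec:rule}.
Write $V_k:=V(\theta_k)$ and $a:=\eta\delta$.

\begin{lemma}[Estimation errors]
\label{lem:errors}
For every $k$,
\begin{gather}
\Pr(Y_k\le y)\ge(1-\eta)F_{m_k}(y-a)\qquad\text{for all }y\le z_0,
\label{eq:over}\\
\E\left[(V_k-Y_k-a)_+\,\I_{\{Y_k<z_0\}}\right]\le a\eta/k^2.
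\label{eq:under}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:errors}.
\end{proof}

Inequality \eqref{eq:under} charges an underestimate by its size, instead of
counting it as an outright failure. This is why $M_k$ needs no factor
$\log(1/\delta)$.

\begin{lemma}[Numbers of draws and tests]
\label{lem:cost}
Suppose that $n_\delta<\infty$. Let $n:=\max\{n_\delta,m_1/\eta\}$ and
$\ell:=\log(16+\delta n_\delta)$. Then
\[
\E[D]\le(1-2\eta)Cn,\qquad\E[S]\le\frac{K_1}{\delta}\,\ell\log\ell,
\]
where $K_1$ depends only on $\eta$.
\end{lemma}
\begin{proof}
Call the rounds $jR+1,\dots,(j+1)R$ \emph{epoch} $j$. In this epoch,
$m_k=2^jm_1$. Let $j_0\ge0$ be the largest integer with
$\overline m:=2^{j_0}m_1\le\eta n$, so that $\overline m>\eta n/2$. Let
$k_0:=(j_0+1)R$ be the last round of epoch $j_0$.

\emph{Draws up to round $k_0$.} Put $N:=\lceil n/\overline m\rceil$. Then
$N\ge1/\eta$ and $n\le N\overline m\le(1+\eta)n$. In \eqref{eq:HIL}, take
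\[
H(y):=NF_{\overline m}(y-a).
\]
For $t\in[0,1]$ we have $e^t(1-t)\ge1-t^2$, so
\[
e^{-Nt}-(1-t)^N\le e^{-Nt}\left(1-(1-t^2)^N\right)\le Nt^2e^{-Nt}\le\frac4{e^2N}.
\]
Consequently,
\[
I(z_0)\le a+\int_0^{z_0}\left(1-F_{\overline m}(v)\right)^Ndv+\frac{4z_0}{e^2N}
\le a+f_{N\overline m}+2\eta\delta\le(1+3\eta)\delta<b.
\]
The second inequality uses Lemma~\ref{lem:split} and $z_0\le3\delta$, and the
third uses $N\overline m\ge n_\delta$. It follows that
\[
L(z_0)\ge\frac1C+\log\frac{1+10\eta}{1+3\eta}
\ge\frac1C+\frac{7\eta}{1+10\eta}\ge\frac{1+6\eta}{C}.
\]
For $k\le k_0$, the size $m_k$ divides $\overline m$, so Lemma~\ref{lem:split}
gives $F_{m_k}\ge(m_k/\overline m)F_{\overline m}$. By \eqref{eq:over}, condition
\eqref{eq:dominate} holds with $\lambda_k=(1-\eta)m_k/(N\overline m)$ for
$k\le k_0$, and $\lambda_k=0$ afterwards. Theorem~\ref{thm:time} yields
\begin{equation}
\sum_{k\le k_0}m_k\Pr(\tau\ge k)\le\frac{(1+\eta)Cn}{(1-\eta)(1+6\eta)}
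\le(1-3\eta)Cn,
\label{eq:early}
\end{equation}
because $(1-\eta)(1+6\eta)(1-3\eta)\ge1+2\eta-21\eta^2\ge1+\eta$.

\emph{Draws after round $k_0$.} For $k>j_0R$, let $N_k:=\lceil n/m_k\rceil$,
which is at most $(2+\eta)/\eta$. Since $N_km_k\ge n_\delta$, Markov's inequality
gives
\[
F_{N_km_k}(b-a)\ge1-\frac{\delta}{b-a}=\frac{9\eta}{1+9\eta}.
\]
By Lemma~\ref{lem:split}, \eqref{eq:over} and $\eta\le1/100$,
\[
\Pr(Y_k\le b)\ge\frac{9(1-\eta)\eta^2}{(1+9\eta)(2+\eta)}\ge4\eta^2=:p.
\]
Lemma~\ref{lem:value}(b), independence and the choice of $R$ imply that
\begin{equation}
\Pr(\tau>j_0R+i)\le(1-p)^i\quad(i\ge0),\qquad(1-p)^R\le\eta^2.
\label{eq:tail}
\end{equation}
For $i\ge1$, the expected number of draws in epoch $j_0+i$ is thus at most
$2^i\overline m\,\eta^{2i}/p$. The sum over $i\ge1$ is
$\overline m/(2-4\eta^2)\le\eta n$. Adding \eqref{eq:early} proves the bound on
$\E[D]$.

\emph{Tests.} Let $\Gamma:=\lceil\tau/k_0\rceil$. By \eqref{eq:tail},
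$\Pr(\Gamma>i)\le\eta^{2i}$ for all $i\ge0$, so
$\E[\Gamma^2]\le\sum_{i\ge0}(2i+1)\eta^{2i}\le9/8$. Moreover,
\[
S\le\tau M_\tau\le\frac{8k_0\Gamma\log(k_0^2\Gamma^2/\eta)}{\eta^2\delta}
\le\frac{8k_0\log(k_0^2/\eta)}{\eta^2\delta}\,\Gamma^2,
\]
where we used $\log\Gamma\le\Gamma-1$ and $\log(k_0^2/\eta)\ge2$. Finally,
$2^{j_0}\le\eta n/m_1\le\max\{1,\delta n_\delta\}$, which gives $k_0\le2R\ell$.
As $R$ depends only on $\eta$, and $\log\ell\ge1$, the bound on $\E[S]$ follows.
\end{proof}

\subsection{Performance Guarantee}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $C\ge1$, $\delta\in(0,1)$ and $\gamma>C(e^{1/C}-1)\delta$. There is a
constant $K$, depending only on $C$ and $\gamma/\delta$, for which
Algorithm~\ref{alg:tuning} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item On every system, $\risk\le\gamma$.
\item On every system with $n_\delta<\infty$, the algorithm stops almost surely,
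and
\[
\Pr\left(J(\psi^\sharp,\theta^*)\le J^*\right)\ge1-\gamma,
\qquad\E[D+S]\le Cn_\delta+\frac K\delta.
\]
\item On every such system, the expected number of sampled plants is at most
$K\delta^{-1}\ell\log\ell$, where $\ell=\log(16+\delta n_\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
On the event $\tau<\infty$, Lemma~\ref{lem:value}(b) gives $Y_\tau<z_0$, so
\[
V_\tau\le Y_\tau+a+\sum_{k\ge1}(V_k-Y_k-a)_+\,\I_{\{Y_k<z_0\}}.
\]
Take expectations, and note that $(z_0-b)/x_0=h(C)b$. We obtain
\[
\risk\le h(C)b+a+\frac{\pi^2}{6}\eta a
\le h(C)(1+10\eta)\delta+2\eta\delta
\le(1+12\eta)h(C)\delta\le\gamma.
\]
The first inequality uses Lemma~\ref{lem:value}(c) and \eqref{eq:under}, the
third uses $h(C)\ge1$, and the last uses \eqref{eq:params}. This proves (a).

Now let $n_\delta<\infty$. Since $\ell\log\ell$ grows sublinearly in
$\delta n_\delta$, there is a constant $K_2$, depending only on $\eta$, such that
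$K_1\ell\log\ell\le2\eta\delta n_\delta+K_2$. Lemma~\ref{lem:cost} and
$m_1\le2/\delta$ then give
\[
\E[D+S]\le(1-2\eta)Cn_\delta+\frac{2C}{\eta\delta}+2\eta n_\delta+\frac{K_2}\delta
\le Cn_\delta+\frac K\delta,
\]
with $K:=\max\{K_1,\,K_2+2C/\eta\}$. In particular, the algorithm stops almost
surely, so (a) implies \eqref{eq:spec}. This proves (b), and (c) is contained in
Lemma~\ref{lem:cost}.
\end{proof}

\begin{corollary}[Nearly Gaussian copulas]
\label{cor:gauss}
Suppose that (G1)--(G3) hold, and let $\gamma\in(\nu,1]$. Choose any
$\delta\in(\nu,\gamma)$, and any $C\ge1$ with $h(C)\delta<\gamma$. Then
Algorithm~\ref{alg:tuning} stops almost surely, satisfies \eqref{eq:spec}, and
uses at most $Cn^{\mathcal N}_{\delta-\nu}+K/\delta$ simulations on average.
\end{corollary}
\begin{proof}
A suitable $C$ exists because $h(C)\to1$ as $C\to\infty$. By \eqref{eq:gauss},
$n_\delta\le n^{\mathcal N}_{\delta-\nu}<\infty$, so Theorem~\ref{thm:main}(b)
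applies.
\end{proof}

\begin{remark}
Corollary~\ref{cor:gauss} delivers the conclusion of
\cite[Theorem 4]{Chin2021a} over the same range of $\gamma$. The value of $\nu$
now serves only to suggest a choice of $\delta$. If it is wrong, the algorithm
may run for longer or fail to stop, but Theorem~\ref{thm:main}(a) still holds.
We also note that the proof in \cite{Chin2021a} evaluates a fixed-sample
confidence bound and a fixed-sample success probability at a data-dependent
time. Our proof uses neither step, since Lemma~\ref{lem:value} and
\eqref{eq:under} account for the stopping time directly.
\end{remark}

\begin{remark}
When $n_\delta=\infty$, part (a) bounds the joint probability of stopping and
failing. It does not bound the probability of failing given that the algorithm
stops. This is unavoidable: the proof of Theorem~\ref{thm:lower} shows that any
algorithm satisfying \eqref{eq:cheap} sometimes stops on a system in which every
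controller is poor.
\end{remark}

\section{Optimality of the Algorithm}
\label{sec:lower}

All lower bounds use one family of systems. Let $\theta$ be uniform on $(0,1]$,
let $\psi=(\psi_1,\psi_2)$ be uniform on $(0,1)^2$, and let
$\overline J(\theta)=\theta$ and $J^*=0$. Given a measurable \emph{profile}
$V:(0,1]\to[0,1]$, define
\[
J(\psi,\theta):=\begin{cases}\psi_2,&\psi_1<V(\theta),\\-\psi_2,&\text{otherwise.}\end{cases}
\]
The violation probability of $\theta$ is then $V(\theta)$. A test reveals a
Bernoulli outcome with this mean, together with independent noise whose law does
not depend on the profile.

The first lemma says that an efficient algorithm must often stop before it
reaches the next, much rarer, class of controllers.

\begin{lemma}[Probability of passing a plateau]
\label{lem:plateau}
Suppose that an algorithm satisfies \eqref{eq:cheap} on every system, and let
$v\in(\delta,1]$. For each $s\in(0,1)$, let $u_s\in(0,1]$, and let $V_s$ be a
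profile equal to $v$ on $(su_s,u_s]$. Then
\[
\limsup_{s\to0}\ \Pr\nolimits_{V_s}\left(\text{some drawn }\theta
\text{ is at most }su_s\right)\le C\log(v/\delta).
\]
\end{lemma}
\begin{proof}
Write $u=su_s$, and let $V_s'$ be obtained from $V_s$ by setting it to zero on
$(0,u]$. Runs on the two profiles can be coupled to agree until the first draw in
$(0,u]$, so the event has the same probability under both. Each draw falls in
$(0,u]$ with conditional probability $u$. The probability is therefore at most
\[
u\,\E_{V_s'}[D]\le Cun_\delta'+uB,
\]
where $n_\delta'$ is the oracle sample size of $V_s'$. For this profile,
$f_n\le ve^{-nu}+e^{-nu_s}$. Fix $t>\log(v/\delta)$. If $s$ is small enough, then
$f_n\le ve^{-t}+e^{-t/s}\le\delta$ for all $n\ge t/u$, and so $un_\delta'\le t+u$.
Let $s\to0$, which forces $u\to0$, and then let $t\downarrow\log(v/\delta)$.
\end{proof}

\begin{lemma}[Testing perfect controllers]
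\label{lem:perfect}
Suppose that an algorithm stops almost surely on the profile $V\equiv0$, after
$\overline S<\infty$ tests on average. Then, for $v\in(0,1)$, it stops on the
profile $V\equiv v$ with probability at least $(1-v)^{\overline S}$.
\end{lemma}
\begin{proof}
Under $V\equiv v$, the probability of stopping with every test passed equals the
expectation of $(1-v)^S$ under $V\equiv0$. Apply Jensen's inequality.
\end{proof}

\begin{theorem}[Lower bounds for all algorithms]
\label{thm:lower}
Let $C>0$ and $0<\delta<e^{-1/C}$. If an algorithm satisfies \eqref{eq:safe} and
\eqref{eq:cheap} on every system, for some finite $B$, then
\[
\gamma>C\left(e^{1/C}-1\right)\delta.
\]
If in addition $\gamma<1/e$, then $B\ge1/(e\gamma)-C$.
\end{theorem}
\begin{proof}
Put $v_0:=e^{1/C}\delta$, and fix $\overline v\in(v_0,1)$. The profile
$V\equiv\delta$ has $n_\delta=1$. Hence, for some $t$, the algorithm stops on it
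within $t$ steps with positive probability. On runs of at most $t$ steps, the
likelihood ratio of $V\equiv\overline v$ to $V\equiv\delta$ is at least
$(1-\overline v)^t$. So the algorithm also stops within $t$ steps on
$V\equiv\overline v$, with some probability $p_0>0$.

Fix an integer $q\ge1$, and let $v_j:=e^{(q-j)/(qC)}\delta$ for $j=0,\dots,q$.
For $s\in(0,1)$, consider the staircase
\[
V_s(\theta):=\begin{cases}
\overline v,&s<\theta\le1,\\
v_j,&s^{j+2}<\theta\le s^{j+1},\quad j=0,\dots,q-1,\\
(1-1/q)\delta,&0<\theta\le s^{q+1}.
\end{cases}
\]
Here $f_n\to(1-1/q)\delta<\delta$, so $n_\delta<\infty$ and the algorithm stops
almost surely. If it never draws a controller in $(0,s^{j+2}]$, then
$V_s(\theta^*)\ge v_j$. By Lemma~\ref{lem:plateau},
\[
\liminf_{s\to0}\Pr\left(V_s(\theta^*)\ge v_j\right)\ge1-C\log(v_j/\delta),
\qquad j=0,\dots,q-1.
\]
Coupling the first $t$ steps with a run on $V\equiv\overline v$ also gives
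$\Pr(V_s(\theta^*)=\overline v)\ge p_0-ts$. Now insert these bounds into
$\risk=\int_0^1\Pr(V_s(\theta^*)>v)\,dv$, and let $s\to0$. This yields
\[
\gamma\ge\left(1-\frac1q\right)\delta
+\sum_{j=0}^{q-1}(v_j-v_{j+1})\left(1-C\log\frac{v_j}\delta\right)
+(\overline v-v_0)p_0.
\]
The sum is a Riemann sum, and the last term does not depend on $q$. Letting
$q\to\infty$,
\[
\gamma\ge\delta+\int_\delta^{v_0}\left(1-C\log\frac v\delta\right)dv
+(\overline v-v_0)p_0=h(C)\delta+(\overline v-v_0)p_0>h(C)\delta.
\]

For the second claim, Lemma~\ref{lem:perfect} with $v=e\gamma$ gives
$\gamma\ge e\gamma(1-e\gamma)^{\overline S}$. Since $-\log(1-v)\le v/(1-v)$, we
obtain $\overline S\ge1/(e\gamma)-1$. On the profile $V\equiv0$ we have
$n_\delta=1$ and $D\ge1$, so \eqref{eq:cheap} implies $C+B\ge1/(e\gamma)$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:lower} together settle
Problem~\ref{prob:main} for $C\ge1$ and $\delta<e^{-1/C}$.

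\begin{corollary}[Exact solvability condition]
Let $C\ge1$ and $0<\delta<e^{-1/C}$. Problem~\ref{prob:main} has a solution if
and only if $\gamma>C(e^{1/C}-1)\delta$. In that case, as $\delta\to0$ with $C$
and $\gamma/\delta$ fixed, the best possible $B$ is of order $1/\delta$.
\end{corollary}

\begin{remark}
The non-strict bound $\gamma\ge h(C)\delta$ does not need the term $p_0$. Its
proof therefore remains valid if each draw reveals $V(\theta)$ exactly. It also
uses only non-decreasing, non-constant profiles, which satisfy (G1) and (G3). So
the constant $h(C)$ cannot be lowered by more accurate testing, or by assuming
positive dependence. The quantity $1/(e\gamma)$ comes from maximising
$v(1-v)^M$, a calculation familiar from acceptance sampling \cite{Dodge1941} and
from prediction with independent data \cite{Vovk2025}.
\end{remark}

We next consider algorithms that provide a two-level certificate
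\begin{equation}
\Pr\left(\text{stop, and }V(\theta^*)>\varepsilon\right)\le\beta
\label{eq:two}
\end{equation}
on every system, as SPV does \cite{Alamo2015}. This certificate implies
$\risk\le\varepsilon+\beta-\varepsilon\beta$. To certify \eqref{eq:safe} in this
way, one needs both $\varepsilon\le\gamma$ and $\beta\le\gamma$.

\begin{theorem}[Lower bounds for two-level methods]
\label{thm:two}
Let $\varepsilon,\beta,\delta\in(0,1)$. If an algorithm satisfies \eqref{eq:two}
and \eqref{eq:cheap} on every system, then
\[
\varepsilon\ge e^{(1-\beta)/C}\delta
\qquad\text{and}\qquad
B\ge\frac{\log\beta}{\log(1-\varepsilon)}-C.
\]
\end{theorem}
\begin{proof}
Take $v\in(\max\{\varepsilon,\delta\},1)$, and let $V_s$ equal $v$ on $(s,1]$ and
zero elsewhere. The algorithm stops almost surely on $V_s$. By \eqref{eq:two}, it
must draw a controller in $(0,s]$ with probability at least $1-\beta$.
Lemma~\ref{lem:plateau} with $u_s=1$ gives $1-\beta\le C\log(v/\delta)$. Letting
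$v$ decrease, we find $\max\{\varepsilon,\delta\}\ge e^{(1-\beta)/C}\delta>\delta$,
which proves the first claim.

By Lemma~\ref{lem:perfect} and \eqref{eq:two}, $(1-v)^{\overline S}\le\beta$ for
every $v\in(\varepsilon,1)$. Let $v\downarrow\varepsilon$ and use
$\overline S\le C+B$ to obtain the second claim.
\end{proof}

\begin{remark}
Let $\gamma\to0$ with $\gamma/\delta$ fixed just above $e-1$.
Algorithm~\ref{alg:tuning} then has $C=1$ and $B=O(1/\gamma)$. Under
Assumption~\ref{as:access}, every two-level method has
$C\ge(1-\gamma)/\log(\gamma/\delta)$, which is about $1.85$, and has $B$ of order
at least $\gamma^{-1}\log(1/\gamma)$ for fixed $C$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Copulas with Bounded Density}

Suppose that (G1) holds, and that the copula has a density bounded by $c$. Then
$\Pr(W\le t\mid U=u)\le ct$. For the Gaussian copula with $\rho>0$, however,
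$\Pr(W'\le t\mid U=u)\to1$ as $u\to0$, for every $t>0$. Taking $t$ small shows
that (G2) fails for every $\nu<1$. Thus \cite[Theorem 4]{Chin2021a} gives no
guarantee for such a system, however strong the dependence.

One instance is the Frank copula with parameter $\varpi>0$. By
\cite[(3.14)--(3.15)]{Chin2021b},
\[
\lim_{n\to\infty}f_n=1-\frac{1-e^{-\varpi\alpha}}{1-e^{-\varpi}}<e^{-\varpi\alpha}.
\]
All parts of Theorem~\ref{thm:main} therefore apply whenever
$\delta\ge e^{-\varpi\alpha}$.

\subsection{Gaussian Copulas}

Now let the copula be exactly Gaussian, with $\alpha,\rho\in(0,1)$, so that
$\nu=0$. The settings suggested in \cite{Chin2021a} are then $\delta=\gamma/2$
and $\delta=\gamma/3$. Both allow $C=1$ in our algorithm, because $2>e-1$. If
$Z_{1:n}$ is the least of $n$ independent standard Gaussian variables, then
\begin{equation}
f_n=\E\left[\Phi\left(\frac{\rho Z_{1:n}-\Phi^{-1}(\alpha)}{\sqrt{1-\rho^2}}\right)\right].
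\label{eq:fn}
\end{equation}

\emph{Weak correlation and small $\delta$.} With probability at least $1/2$ we
have $Z_{1:n}\ge-\sqrt{2\log n}$. So \eqref{eq:fn} gives
$f_n\ge n^{-\rho^2/(1-\rho^2)+o(1)}$. For fixed $\alpha$ and $\rho<1/\sqrt2$, it
follows that $\delta n_\delta\to\infty$ as $\delta\to0$.
Algorithm~\ref{alg:tuning} then uses at most $(1+o(1))n_\delta$ simulations on
average, and the number of plants it samples is $o(n_\delta)$. The rule of
\cite{Chin2021a} is designed to collect at least $n_\delta$ samples, which means
$2n_\delta$ simulations and $n_\delta$ plants.

\emph{Strong correlation and small $\alpha$.} Fix $\delta$ and $\rho$, and let
$\alpha\to0$. We have $\Phi^{-1}(\alpha)\sim-\sqrt{2\log(1/\alpha)}$, and
$Z_{1:n}/\sqrt{2\log n}\to-1$ in probability. Hence \eqref{eq:fn} gives
$n_\delta\le\alpha^{-1/\rho^2+o(1)}$, and the expected cost of
Algorithm~\ref{alg:tuning} obeys the same bound.

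The rule of \cite{Chin2021a} cannot stop until its lower confidence bound for
$\alpha$ is positive. At sample size $n$, this needs more than
$\sqrt{n\log(1/\beta_1)/2}$ acceptable samples, where $\beta_1\in(0,1)$ is a
fixed setting. Markov's inequality, summed over dyadic ranges of sample sizes,
shows that this happens by time $n$ with probability $O(\alpha\sqrt n)$. That
rule therefore needs at least of order $\alpha^{-2}$ samples. For
$\rho>1/\sqrt2$, our cost is polynomially smaller.

\subsection{Discussion}

A trusted Gaussian model still has value. It allows extrapolation to failure
probabilities far below the reciprocal of the sample size, which
Theorem~\ref{thm:lower} rules out for any method valid on all systems. For fixed
$\alpha$, high correlation and very small $\gamma$, the algorithm of
\cite{Chin2021a} can thus be the cheaper one.

Our constant $K$ is also large. The settings \eqref{eq:params} and
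\eqref{eq:sizes} were chosen to reach the sharp leading constant with a short
proof, and already $M_1>3\times10^5/\delta$. The cost comparisons above are
asymptotic, and we claim no saving on the engine example of \cite{Chin2021a},
which needed a few thousand samples.

\section{Conclusion}

We have shown that probabilistically robust controller tuning needs no copula
model for its guarantee. For $C\ge1$ and $\delta<e^{-1/C}$, a cost of $C$ times
the oracle sample size $n_\delta$, plus a term independent of the system, is
compatible with failure probability $\gamma$ exactly when
$\gamma>C(e^{1/C}-1)\delta$. The best additive term is of order $1/\delta$. A
reflected stopping rule attains both limits, while two-level certificates attain
neither when $\gamma$ is small.

Two questions remain. Theorem~\ref{thm:lower} also holds for $C<1$, where the
algorithm is asked to be cheaper than the oracle, but Lemma~\ref{lem:potential}
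uses $z_0\le eb$ and we have not determined the exact trade-off in that range. It
would also be useful to reduce $K$ to a practical size, for example by ending the
tests of a clearly poor candidate early.

\appendix

\section{Proof of Lemma \ref{lem:potential}}
\label{app:potential}

Continuity of $w$ and $w(b)=0$ follow from the definition. The function $L$ is
non-decreasing, because $I(z)/z$ is the average over $[0,z]$ of the
non-increasing function $e^{-H}$.

\emph{Step 1: growth of $w$.} Let $b<u\le y\le z_0$, and put
$\Delta:=\log(I(y)/I(u))\ge0$. Then
\[
0\le L(y)-L(u)=x(y)-x(u)-\Delta.
\]
Since $L(y)\ge x(y)>0$,
\[
\frac{L(u)}{L(y)}=1-\frac{L(y)-L(u)}{L(y)}
\ge1-\frac{x(y)-x(u)-\Delta}{x(y)}=\frac{x(u)+\Delta}{x(y)}.
\]
Multiply by $x(y)/x(u)$, and use $\Delta\ge1-I(u)/I(y)$, to obtain
\begin{equation}
\frac{w(y)}{w(u)}\ge1+\frac{I(y)-I(u)}{x(u)I(y)}.
\label{eq:growth}
\end{equation}
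In particular, $w$ is non-decreasing.

\emph{Step 2: an integral formula for $L$.} Inequality \eqref{eq:drift} is
trivial at $z=b$, so fix $z\in(b,z_0]$. Let $\overline t:=\mu([0,z))$, and for
$t\in(0,\overline t)$ let
\[
y_t:=\inf\{v\ge0:H(v)>t\}<z.
\]
The map $t\mapsto y_t$ sends Lebesgue measure on $(0,\overline t)$ to the
restriction of $\mu$ to $[0,z)$. Also, $H\le t$ on $[0,y_t)$ and $H>t$ on
$(y_t,z]$. Define
\[
A(t):=\int_0^ze^{-\min\{H(v),t\}}\,dv,\qquad t\in[0,\overline t].
\]
Then $A(0)=z$ and $A(\overline t)=I(z)>0$, while for $t\in(0,\overline t)$,
\begin{equation}
A(t)=I(y_t)+(z-y_t)e^{-t}.
\label{eq:A}
\end{equation}
We have $e^{-\min\{H(v),t\}}=1-\int_0^te^{-s}\I_{\{H(v)>s\}}\,ds$, so Fubini's
theorem gives $A(t)=z-\int_0^t(z-y_s)e^{-s}\,ds$. Hence $\log A$ is absolutely
continuous, and
\begin{equation}
L(z)=\log\frac{A(0)}{A(\overline t)}
=\int_0^{\overline t}\frac{(z-y_t)e^{-t}}{A(t)}\,dt
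=\int_0^{\overline t}\left(1-\frac{I(y_t)}{A(t)}\right)dt.
\label{eq:L}
\end{equation}

\emph{Step 3: the effect of reflection.} We claim that, for every
$t\in(0,\overline t)$,
\begin{equation}
\frac{w(r(z,y_t))}{w(z)}\le\frac{I(y_t)}{A(t)}.
\label{eq:pointwise}
\end{equation}
Write $y=y_t$ and $u=r(z,y)$. If $u=b$, the left-hand side is zero. Otherwise
$u=y^2/z$ and $b<u<y<z$. In that case, since $H\le t$ on $[u,y)$,
\[
I(y)-I(u)\ge(y-u)e^{-t}=\frac yz\,(z-y)e^{-t}.
\]
Furthermore, since $x(z)\le x_0\le1$ and $y<z$,
\[
x(u)=x(z)+2\log\frac yz\le1+\log\frac yz\le\frac yz.
\]
Substituting both bounds into \eqref{eq:growth}, and using \eqref{eq:A}, we get
\[
\frac{w(z)}{w(u)}\ge\frac{w(y)}{w(u)}\ge1+\frac{(z-y)e^{-t}}{I(y)}=\frac{A(t)}{I(y)},
\]
which proves \eqref{eq:pointwise}.

The integrand in \eqref{eq:drift} vanishes for $y\ge z$. Therefore, by
\eqref{eq:pointwise} and \eqref{eq:L},
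\[
\int\left(w(z)-w(r(z,y))\right)\mu(dy)
=w(z)\int_0^{\overline t}\left(1-\frac{w(r(z,y_t))}{w(z)}\right)dt
\ge w(z)L(z)=x(z).
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:errors}}
\label{app:errors}

Condition on $\theta_k$, and write $v=V_k$. Then $M_kY_k$ is binomial with
parameters $M_k$ and $v$. For $d>0$, the standard binomial tail bounds
\cite[Theorem 2.1]{Janson2000} are
\[
\Pr(Y_k\ge v+d)\le\exp\left(-\frac{M_kd^2}{2(v+d/3)}\right),\qquad
\Pr(Y_k\le v-d)\le\exp\left(-\frac{M_kd^2}{2v}\right),
\]
where both probabilities are zero if $v=0$. Since $z_0+a\le3.01\delta$, the
choice \eqref{eq:sizes} ensures that
\[
\Lambda:=\frac{M_ka^2}{2(z_0+a)}\ge\log\frac{k^2}\eta\ge1.
\]

If $v\le z_0$, the upper tail bound gives $\Pr(Y_k>v+a)\le e^{-\Lambda}\le\eta$.
For $y\le z_0$, averaging over the event $V_k\le y-a$, which has probability
$F_{m_k}(y-a)$, proves \eqref{eq:over}.

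Now let $v$ be arbitrary, let $t\ge a$, and put $d:=\max\{t,v-z_0\}$. The event
$\{v-Y_k>t,\ Y_k<z_0\}$ implies $Y_k<v-d$. Also $v\le z_0+d$. By the lower tail
bound, the probability of this event is at most
\[
\exp\left(-\frac{M_kd^2}{2(z_0+d)}\right)
\le\exp\left(-\frac{M_k\,t\,a}{2(z_0+a)}\right)=e^{-\Lambda t/a},
\]
because $d\ge t$ and $d/(z_0+d)\ge a/(z_0+a)$. Integrating over $t\ge a$,
\[
\E\left[(v-Y_k-a)_+\,\I_{\{Y_k<z_0\}}\right]
\le\frac a\Lambda\,e^{-\Lambda}\le\frac{a\eta}{k^2}.
\]
Averaging over $\theta_k$ proves \eqref{eq:under}. \qed

\end{document}
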